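# Marginal stability in the memory phase of the batch minority game with biased starts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many agents keep changing strategy in the batch minority game with market-impact correction $\eta$ once the memory-onset line has been crossed. We take $N\to\infty$ first, and draw the initial valuations independently from a bounded density with finite variance and scale $L$. For $0<\eta<1$ and strongly biased starts, $L\to\infty$, we prove that the fraction of fickle agents is $\alpha(1-\sqrt\eta)^2$ at most times, on a logarithmic scale, in the range $L\ll t\le L^{1+o(1)}$. This is the value at which the fickle agents are marginally stable. The lower bound needs neither strong bias nor an upper limit on $t$. For $\eta>1$ and strongly biased starts, the total number of switches per agent up to time $L^{1+o(1)}$ is asymptotically at most $1/[2(\eta-1)]$.

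---

The minority game [1] describes traders who keep scores for a few fixed strategies and use them to act against the majority. Marsili, Challet and Zecchina [2] let each trader discount a fraction $\eta$ of his own impact on the market, and replica symmetry was found to break when $\eta$ is large enough [3]. Heimel and De Martino [4] solved the batch version [5] of this model in its ergodic phase. They located a memory-onset (MO) line, beyond which early perturbations are no longer forgotten, and identified it with the AT line. Their solution stops there. To our knowledge, even the number of agents who go on changing strategy beyond the line has not been determined.

In this Letter we compute this number for strongly biased initial conditions, with no assumption on time-translation invariance, response or memory. The game selects exactly as many fickle agents as linear stability allows. The closest earlier result is the replica and numerical finding of Biroli, Bunin and Cammarota [6] that glassy Lotka–Volterra ecosystems saturate May's bound. For spherical spin glasses it has been proved that low-temperature Langevin dynamics reaches the threshold energy of the pure models [7], and that it finds no stable wells in zero field [8]. The case with a field is left open in [8]. The minority game has a random field, and its dynamics is a discontinuous map with no noise and no useful linearization. It is a form of fictitious play [9], for which avoidance of mixed equilibria in generic potential games is known in continuous time and fixed dimension [10].

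The model is as follows. Each of $N$ agents holds two strategies $\mathbf a_{i1},\mathbf a_{i2}\in\{-1,1\}^P$ with independent uniform entries, where $P/N\to\alpha>0$. Put $\boldsymbol\xi_i=(\mathbf a_{i1}-\mathbf a_{i2})/2$ and $\boldsymbol\Omega=N^{-1/2}\sum_i(\mathbf a_{i1}+\mathbf a_{i2})/2$. The valuation differences evolve by
$$y_i(t+1)=y_i(t)-h_i-\sum_jJ_{ij}s_j(t)+\eta\alpha s_i(t),\qquad s_i(t)=\operatorname{sgn}y_i(t),\tag{1}$$
with $h_i=(2/\sqrt N)\,\boldsymbol\Omega\cdot\boldsymbol\xi_i$ and $J_{ij}=(2/N)\,\boldsymbol\xi_i\cdot\boldsymbol\xi_j$. We start from $y_i(0)=L\zeta_i$ with $L\ge1$. The $\zeta_i$ are i.i.d., independent of the strategies, and have a bounded density and finite variance.

We identify fickle agents as one would in a simulation: $\bar\phi_W(t)$ is the fraction of agents for whom $s_i(t')$ is not constant on $|t'-t|\le W$. Define
$$\bar\phi_*=\alpha\,(1-\sqrt\eta)_+^2 .$$
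The function
$$\Phi(\lambda)=\lambda\,[2-\operatorname{erf}(\lambda/\sqrt2)]-\sqrt{2/\pi}\,e^{-\lambda^2/2}$$
has derivative $2-\operatorname{erf}(\lambda/\sqrt2)>0$. Its root $\lambda_c$ gives the familiar constant $\alpha_c=\operatorname{erf}(\lambda_c/\sqrt2)\simeq0.3374$. In the ergodic solution of [4], the fickle fraction and the integrated response obey
$$\bar\phi=\alpha\chi\,[(1+\chi)^{-1}-\eta],\tag{2}$$
and the MO condition reduces to $\bar\phi_*=\alpha_c$. The memory phase, including its boundary, is thus the region $\eta>0$, $\bar\phi_*\le\alpha_c$. We write w.h.p. for "with probability tending to one as $N\to\infty$, all other parameters being fixed".

**Theorem.** *Fix $\alpha,\eta,\delta>0$ and the law of $\zeta_i$. There are $\varepsilon>0$ and $L_0,W_0,K_0<\infty$ such that the following hold w.h.p.*

*(i) If $L\ge L_0$ and $W\le\sqrt L$, then $\bar\phi_W(t)\le\bar\phi_*+\delta$ for all $t\le L^{1+\varepsilon}$.*

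*(ii) If $\bar\phi_*\le\alpha_c$, $W\ge W_0$ and $T\ge L\ge1$, then*
$$\sum_{L\le t\le T}\frac1t\,\mathbf 1\big[\bar\phi_W(t)<\bar\phi_*-\delta\big]\le\delta\log(T/L)+K_0 .$$

*(iii) If $\eta>1$ and $L\ge L_0$, the total number of strategy changes up to time $L^{1+\varepsilon}$ is at most $N/[2(\eta-1)]+\delta N$.*

Let $W$ and $T$ grow with $L$ so that $1\ll W\le\sqrt L$ and $L\ll T=L^{1+o(1)}$. Parts (i) and (ii) then give, throughout the memory phase,
$$\lim_{L\to\infty}\limsup_{N\to\infty}\frac1{\log(T/L)}\sum_{L\le t\le T}\frac1t\,\mathbb E\,\big|\bar\phi_W(t)-\alpha(1-\sqrt\eta)_+^2\big|=0.\tag{3}$$

This formula joins three known values: $\alpha_c$ on the MO line, the branch $\bar\phi=\alpha$ found in [4] for biased starts at $\eta=0$, and the pure strategies found in [2] at $\eta=1$. It is positive for every $\eta<1$, whereas the one-step approximation to the ground states [3] has no fickle agents at small $\alpha$.

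To see why the value is marginal, restrict $J-\eta\alpha I$ to a fraction $\bar\phi\le\alpha$ of the agents. The limiting spectrum has lower edge $(\sqrt\alpha-\sqrt{\bar\phi})^2-\eta\alpha$. This holds for all subsets at once, since spectral measures concentrate at speed $N^2$ [11]. For $\eta<1$ the edge vanishes precisely at $\bar\phi=\bar\phi_*$.

We now prepare the proof. For vectors of length $N$ or $P$ write $\langle a,b\rangle=a\cdot b/N$, $\|a\|^2=\langle a,a\rangle$ and $\|a\|_1=N^{-1}\sum_i|a_i|$. Absolute values are taken componentwise, and $\|\cdot\|$ is the operator norm on matrices. For a set $F$ of agents, $\nu(F)=\#F/N$ is its density, and a subscript $F$ denotes restriction to $F$. A ball of radius $r$ in an $n$-dimensional subspace of $\mathbb R^N$ has volume at most $C^Nr^n$. Positive constants $c,C$ may change between lines, but never depend on $N$, $L$, $W$ or time.

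Put $X_{\mu i}=\sqrt{2/N}\,\xi_i^\mu$, $w=\sqrt2\,\boldsymbol\Omega$ and $M=X^TX-\eta\alpha I$, and define
$$u(x)=Xx+w,\qquad g(x)=h+Mx=X^Tu(x)-\eta\alpha x,$$
$$Q(x)=\langle x,Mx\rangle,\qquad H(x)=\langle h,x\rangle+\tfrac12Q(x).$$
Equation (1) reads $y(t+1)=y(t)-g(s(t))$. The failure of $x\in[-1,1]^N$ to be a stationary point of $H$ is measured by
$$\operatorname{gap}(x)=\max_{x'\in[-1,1]^N}\langle g(x),x-x'\rangle=\|g(x)\|_1+\langle g(x),x\rangle\ge\langle|g(x)|,1-|x|\rangle .$$

In the *Gaussian game*, all entries of $\sqrt NX$ and $w$ are replaced by independent standard normal variables. In the *smoothed game* $s^\Gamma$, the function $\operatorname{sgn}y$ is replaced by $\tanh\Gamma y$. The next three statements are proved in the Appendix.

**Lemma 1.** *Fix $L$ and $T$. For binary or Gaussian disorder,*
$$\lim_{\Gamma\to\infty}\limsup_{N\to\infty}\mathbb E\max_{t\le T}\|s^\Gamma(t)-s(t)\|=0.$$
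*Any smooth function of the empirical distribution of the histories $(s_i(0),\dots,s_i(T))$ has the same expectation in the binary and Gaussian games, up to $o(1)$.*

The Theorem concerns only this empirical distribution, and $\delta$ is arbitrary. We may therefore work with the Gaussian game from now on.

**Lemma 2.** *For each $\delta>0$ there are $c,C,K,\kappa>0$ such that w.h.p., for all sets $F$ and all $x\in[-1,1]^N$:*

*(a) $\|X\|,\|w\|\le C$, and $\|X_F\|^2\le\alpha+\delta$ if $\nu(F)\le c$.*

*(b) If $\nu(F)\ge\bar\phi_*+\delta$, then $M_F$ has at least $cN$ eigenvalues below $-c$.*

*(c) If $\nu(F)\le\bar\phi_*-\delta$, then $M_F$ has at most $K$ eigenvalues below $c$. The reciprocals of the others sum to $N(\chi+o(1))$, where $\chi\ge0$ is the smaller root of (2) with $\bar\phi=\nu(F)$. This root satisfies $\eta(1+\chi)^2<1$.*

*(d) $\nu\{|g(x)|\le\kappa\}\le\psi_\kappa(x)+\delta$, where $\psi_\kappa(x)=\nu\{1-|x|>\kappa\}$.*

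Call a sequence of maps $m(X,w)\in[-1,1]^N$ *regular* if, for some $\Lambda$ independent of $N$,
$$\|m(X,w)-m(X',w')\|\le\Lambda(\|X-X'\|+\|w-w'\|).$$

**Proposition 3.** *Let $0<\eta<1$ and $\bar\phi_*\le\alpha_c$. For all $\delta,\kappa>0$ there is $\epsilon>0$, independent of $\Lambda$, such that for every regular $m$ the event*
$$\operatorname{gap}(m)\le\epsilon,\qquad\nu\{|g(m)|\le\kappa\}\le\bar\phi_*-\delta\tag{4}$$
*has probability tending to zero.*

*Proof of (i).* We show that the initial conditions which produce too many fickle agents have exponentially small volume. Fix disorder as in Lemma 2, a time $t\le T=L^{1+\varepsilon}$, and a set $F$ with $\nu(F)\ge\bar\phi_*+\delta$. If every agent in $F$ switches within $W$ steps of $t$, summing the absolute increments over the window gives $\|y_F(t)\|\le CW$. It therefore suffices to bound the probability that
$$\|y(0)\|\le CL,\qquad\|y_F(t)\|\le C\sqrt T.\tag{5}$$

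Let $n_-$ be the number of negative eigenvalues of $M$. Let $\mathcal Z\subset\mathbb R^F$ be spanned by $k=\lceil cN\rceil$ eigenvectors of $M_F$ with eigenvalues below $-c$. Split any vector as $a=z+a'$, with $z\in\mathcal Z$ and $a'$ orthogonal to $\mathcal Z$ for the form $Q$. Then
$$c\|z\|^2\le-Q(z)=-\langle z,Ma\rangle\le\|z\|\,\|(Ma)_F\|.$$
By Sylvester's law of inertia, the bounded form $a\mapsto Q(a')$ has $n_--k$ negative directions. Hence there is a matrix $B$ of rank at most $n_--k$ and norm at most $C$ such that
$$-Q(a)\le\|Ba\|^2+c^{-1}\|(Ma)_F\|^2\quad\text{for all }a.\tag{6}$$

Let $V$ be spanned by the eigenvectors of $M$ with eigenvalues at most $-\theta$. The limiting spectrum of $M$ has no atom at zero, so for a small fixed $\theta>0$ we have w.h.p. $n:=\dim V\ge n_--k/2$. Write $y(0)=y^\perp-Mv$ with $v\in V$ and $y^\perp\perp V$, and put $a(t)=v+\sum_{t'<t}s(t')$.

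Compare two trajectories with the same $y^\perp$, and denote their differences by $\Delta$. Then $\Delta y(t)=-M\Delta a(t)$. Since the sign function is monotone,
$$Q(\Delta a(t+1))-Q(\Delta a(t))=-2\langle\Delta y(t),\Delta s(t)\rangle+Q(\Delta s(t))\le C.$$
If both trajectories satisfy (5), this and (6) give
$$\theta\|\Delta v\|^2\le-Q(\Delta v)\le-Q(\Delta a(t))+CT\le\|B\Delta a(t)\|^2+CT.\tag{7}$$

The vector $Ba(t)$ lies in a ball of radius $CT$ and dimension at most $n-k/2$. Cover this ball by $(C\sqrt T)^{n-k/2}$ sets of diameter $\sqrt T$. By (7), each of them confines $Mv$ to a ball of radius $C\sqrt T$ in $V$. The slice of (5) at fixed $y^\perp$ thus has volume at most $C^NT^{n-k/4}$.

Now integrate over $y^\perp$ and use the bound $(C/L)^N$ on the density of $y(0)$. The probability of (5) is at most
$$C^N(T/L)^nT^{-k/4}\le\big(CL^{\varepsilon-c/4}\big)^N.$$
For $\varepsilon=c/8$ and large $L$, this still vanishes after summation over $t\le T$ and the $2^N$ sets $F$. ∎

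The other two parts use an identity for time averages. For an interval $I=[a,b)$ of length $\ell$, let $x_I$ be the average of $s(t)$ over $I$, so that $g(x_I)=[y(a)-y(b)]/\ell$. Put
$$D(t,t')=\langle y(t)-y(t'),s(t)-s(t')\rangle\ge0 .$$
Expanding the quadratic function $H$ gives
$$r^2\big[H(x_{[t+1,t+r+1)})-H(x_{[t,t+r)})\big]=-D(t,t+r)+\tfrac12Q\big(s(t+r)-s(t)\big).\tag{8}$$

*Proof of (iii).* Here $\bar\phi_*=0$. By (i), the fraction $f_t$ of agents who switch at step $t$ is as small as we please for all $t\le L^{1+\varepsilon}$. For any $\delta'>0$, Lemma 2(a) and (8) with $r=1$ then give
$$H(s(t+1))-H(s(t))\le-2[(\eta-1)\alpha-\delta']f_t.$$
On $\{-1,1\}^N$, the function $H$ equals $\frac12\|u\|^2$ plus a constant, and $\frac12\|u(s(0))\|^2\to\alpha$ in probability. The total decrease of $H$ is thus at most $\alpha+o(1)$, which bounds $\sum_tf_t$ as claimed. ∎

*Proof of (ii).* We may assume $\eta<1$. We first find enough mixing agents in the average over the whole history. We then show that their number cannot drop appreciably below $\bar\phi_*$ when the averaging window is shortened to a bounded length.

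The running average $m(t)=x_{[0,t)}$ satisfies $y(t)=y(0)-t\,g(m(t))$. Hence
$$\langle g(m(t)),s(t)\rangle\le-\|g(m(t))\|_1+2\|y(0)\|_1/t.$$
As in [9], it follows that $H(m(t+1))-H(m(t))\le-\operatorname{gap}(m(t))/(t+1)+CL/t^2$, and so
$$\sum_{t\ge L}\operatorname{gap}(m(t))/t\le C.\tag{9}$$

In the smoothed game, $m(t)$ is regular once $X$ and $w$ are radially truncated to bounded norm, with $\Lambda$ independent of $y(0)$. Proposition 3, Lemma 1 and Lemma 2(d) therefore provide $\kappa_1,\epsilon_1>0$, independent of $t$ and $L$, such that w.h.p.
$$\operatorname{gap}(m(t))\le\epsilon_1\ \Longrightarrow\ \psi_{\kappa_1}(m(t))\ge\bar\phi_*-\delta.\tag{10}$$

Next, for $I=[a,b)$ of length $\ell$, define
$$f_I(t)=\|y(t)\|_1-\langle y(t),x_I\rangle\ge\langle|y(t)|,1-|x_I|\rangle,\qquad e_I=\ell^{-1}\max_{a\le t\le b}f_I(t).$$
On $[a,b]$ the function $f_I$ is $C$-Lipschitz and satisfies $f_I(t)\le\ell^{-1}\sum_{t'\in I}D(t,t')\le C\ell$. Its sum over $I$ equals $\ell^{-1}\sum_{t<t'\in I}D(t,t')$. Comparing this sum with the contribution of the times near the maximum, we obtain
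$$e_I^2\le C\ell^{-3}\sum_{t<t'\in I}D(t,t')+C\ell^{-2}.\tag{11}$$

Let $W_0$ and $\tau\ge W_0^2$ be powers of two, and call $[\tau,2\tau)$ an epoch. Fix the disorder and the trajectory, and pick a time $t$ uniformly in the epoch. Let $I_0\supset\dots\supset I_n$ be the dyadic intervals containing $t$, with lengths $\ell_k$ decreasing from $\tau/W_0$ to $W_0$. Write $x_k=x_{I_k}$ and $e_k=e_{I_k}$. The sequence $x_k$ is a martingale.

Summing (8) gives $\sum_{\tau\le t<2\tau}D(t,t+r)\le C(r^2+\tau)$. With (11) this yields
$$\mathbb E_t\sum_ke_k^2\le C\sum_k\Big(\frac{\ell_k}\tau+\frac1{\ell_k}\Big)\le\frac C{W_0}.\tag{12}$$
In the rest of this proof, $o(1)$ denotes a quantity that vanishes in probability over $t$ as $W_0\to\infty$. The convergence is uniform in the epoch, the trajectory and the disorder allowed by Lemma 2.

We need three facts. First, the formula for $g(x_I)$ gives
$$\langle|g(x_k)|,1-|x_k|\rangle\le2e_k,\qquad\langle|g(x_{k+1})|,1-|x_k|\rangle\le4e_k.\tag{13}$$
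Second, since the martingale takes values in the cube, any stopping times $k\le k'$ satisfy, componentwise,
$$\mathbb E_t\big[\,|x_{k'}-x_k|\;\big|\;I_k\big]\le2(1-|x_k|).\tag{14}$$
Third, the energy is the same on all scales:
$$\max_k|H(x_k)-H(x_0)|=o(1).\tag{15}$$

To prove (15), put $Z_I=\langle h,x_I\rangle+(\|y(a)\|_1-\|y(b)\|_1)/\ell$. Then $Z_{I_k}$ is a martingale, and $|Z_I-2H(x_I)|\le e_I$. The halves $I',I''$ of $I$ satisfy $f_{I'}+f_{I''}=2f_I$, so $e_{I'},e_{I''}\le4e_I$. Since $|x_{I'}-x_{I''}|\le2(1-|x_I|)$, we also have
$$|H(x_{I'})-H(x_{I''})|=|\langle g(x_I),x_{I'}-x_{I''}\rangle|\le4e_I.$$
The increments of $Z_{I_k}$ are therefore at most $8e_k$ in modulus. Doob's inequality and (12) give (15).

Take $K$ from Lemma 2(c), put $\delta_1=\delta/(K+1)$, and take $\kappa$ from Lemma 2(d) with $\delta_1/4$ in place of $\delta$. We claim that the event
$$\psi_\kappa(x_0)\ge\bar\phi_*-3\delta,\qquad\psi_\kappa(x_n)<\bar\phi_*-4\delta\tag{16}$$
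has vanishing probability as $W_0\to\infty$. The reason is that it would produce $K+1$ flat directions of $H$ within a small set of agents.

For $0\le j\le K+1$ let $\vartheta_j=\bar\phi_*-3\delta-j\delta_1$. Let $x^j$ be the first $x_k$ with $\psi_\kappa(x_k)<\vartheta_j$, or $x_n$ if there is none. Put $F_j=\{1-|x^j|>W_0^{-1/4}\}$. On the event (16), we combine Lemma 2(d), (12) and Markov's inequality with the first and second bounds in (13), respectively, to get
$$\nu(F_j)\le\vartheta_j+\delta_1/4+o(1),\qquad\psi_\kappa(x^j)\ge\vartheta_j-\delta_1/4-o(1).$$
Hence, for $j\le K$, the set $S_j=\{1-|x^j|>\kappa\}\setminus F_{j+1}$ has density at least $\delta_1/2-o(1)$.

Consider the $K+1$ vectors $v_j=x^{j+1}-x^j$. By (14), $v_l$ has norm $o(1)$ outside $F_j$ whenever $l\ge j$. On $S_j$ we thus have $|v_j|\ge\kappa-o(1)$, while every $v_l$ with $l>j$ has norm $o(1)$ there. If a linear combination with bounded coefficients has norm $o(1)$, restricting it to $S_0,S_1,\dots$ in turn shows that every coefficient is $o(1)$. So the $v_j$ are uniformly linearly independent, and they are supported on $F_0$ up to $o(1)$.

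On the other hand, (12)–(15) give, for $l\ge j$,
$$\tfrac12Q(x^l-x^j)=H(x^l)-H(x^j)-\langle g(x^j),x^l-x^j\rangle=o(1).$$
By polarization, all $\langle v_j,Mv_l\rangle$ are $o(1)$. The min–max principle then gives $M_{F_0}$ at least $K+1$ eigenvalues below $c$, although $\nu(F_0)\le\bar\phi_*-\delta$. This contradicts Lemma 2(c) and proves the claim. Fix $W_0\ge4/\kappa_1$ so large that (16) has probability at most $\delta$.

It remains to check the first inequality in (16). Call an epoch quiet if $\operatorname{gap}(m(t'))\le\epsilon_2$ for all $t'\in[\tau,2\tau]$, where $\epsilon_2=\min\{\epsilon_1,\delta\kappa\kappa_1/(6W_0)\}$. The gap changes by at most $C/t'$ per step. By (9), all but a bounded number of the epochs after time $L$ are therefore quiet.

In a quiet epoch write $I_0=[a,b)$ and $A=\{1-|m(a)|>\kappa_1\}$. By (10), $\nu(A)\ge\bar\phi_*-\delta$. On $A$ we also have $1-|m(b)|>\kappa_1/2$, because $|m(b)-m(a)|\le2/W_0$. The identity $\ell_0\,g(x_0)=b\,g(m(b))-a\,g(m(a))$ now gives
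$$\|g(x_0)_A\|_1\le6W_0\epsilon_2/\kappa_1\le\delta\kappa.$$
By Markov's inequality and Lemma 2(d), $\psi_\kappa(x_0)\ge\bar\phi_*-3\delta$.

Finally, every agent counted by $\psi_\kappa(x_n)$ switches within $I_n$. Thus $\bar\phi_W(t)\ge\bar\phi_*-4\delta$ at all but a fraction $\delta$ of the times in each quiet epoch with $\tau\ge W_0^2$. Each epoch carries weight $\sum1/t\le1$. Summing over epochs and renaming $\delta$ proves (ii). ∎

To summarize, the strongly biased batch game is marginal throughout its memory phase with $\eta<1$, in the sense of (3), and its fickle fraction does not depend on the shape of the initial distribution. If the time-translation invariant part of the response obeys (2), as in [4], it is pinned at the double root $\eta^{-1/2}-1$. The bifurcation condition of [4] would then hold in this whole region, and not only on the MO line. For $\eta>1$, part (iii) allows only a bounded number of macroscopic rearrangements, however many epochs the time window contains. For $\eta>2$ it also keeps the overlap with $s(0)$ above $(\eta-2)/(\eta-1)-2\delta$, which realizes within that window the memory without aging proposed in [4]. We have not proved the upper bound (i) for weak bias or for times beyond $L^{1+\varepsilon}$, and we do not decide whether the marginal phase ages.

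## Appendix

Here $|\cdot|_2$ denotes the unnormalized Euclidean or Hilbert–Schmidt norm.

*Proof of Lemma 1.* Given the disorder, $y(t)-y(0)$ takes at most $2^{Nt}$ values. The probability that $|y_i(t)|\le\theta$ for at least $\delta N$ agents is thus at most $2^{N(t+1)}(C\theta)^{\delta N}$, which vanishes for small $\theta=\theta(t,\delta)$. Outside this event,
$$\|s^\Gamma(t)-s(t)\|^2\le4\delta+16\theta^{-2}\|y^\Gamma(t)-y(t)\|^2+[1-\tanh(\Gamma\theta/2)]^2.$$
Since $\|y^\Gamma(t)-y(t)\|\le\|M\|\sum_{t'<t}\|s^\Gamma(t')-s(t')\|$, the first claim follows by induction on $t$.

For the second claim, extend the indicators of sign histories to multilinear polynomials. It suffices to treat the resulting observable $\mathcal O$ of the smoothed game at fixed $\Gamma$. Given the $\boldsymbol\xi_i$, the $w_\mu$ are independent, and each is $\sqrt{2/N}$ times a sum of about $N/2$ independent signs. By the central limit theorem we can couple $w$ to a standard normal vector $w'$, independent of $X$, with $\mathbb E\|w-w'\|^2\to0$. The smoothed game is Lipschitz in $w$, so we may replace $w$ by $w'$.

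We then replace the entries of $X$ one at a time, following Lindeberg's method [12]. Their first three moments agree with the Gaussian ones, so each replacement costs $O(N^{-2})$ times a fourth derivative. Let $\partial=\partial/\partial X_{\mu i}$, let $e_\mu,e_i$ be coordinate vectors, and write $u=u(s(t))$. Then
$$\partial^ku=X\partial^ks+k\,e_\mu\,\partial^{k-1}s_i,\qquad\partial^k(X^Tu)=X^T\partial^ku+k\,e_i\,\partial^{k-1}u_\mu.$$
By induction, $|\partial^ks(t)|_2$ is bounded for $1\le k\le4$ by a polynomial in $\|X\|$ and $\max_{t\le T}|u_\mu(t)|$. By Cauchy–Schwarz, $|\partial^4\mathcal O|$ is at most $N^{-1/2}$ times such a polynomial.

To control $u_\mu$, let $s^{(\mu)}$ be the game with row $\mu$ deleted. Then $|s(t)-s^{(\mu)}(t)|_2\le\operatorname{poly}(\|X\|)\max_{t'<t}|u_\mu(t')|$, and induction gives
$$\max_t|u_\mu(t)|\le\operatorname{poly}(\|X\|)\max_t|X_\mu\cdot s^{(\mu)}(t)+w_\mu|.$$
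The row $X_\mu$ is independent of $s^{(\mu)}$ and all entries are sub-Gaussian, so both factors have bounded moments of every order. This remains true when the entry being replaced is scaled by a factor in $[0,1]$. The total error is $O(PN\cdot N^{-2}\cdot N^{-1/2})\to0$. ∎

*Proof of Lemma 2.* We use the following standard facts [13]. If $\nu(F)\to\phi>0$ for deterministic sets $F$, the spectrum of $X_F^TX_F$ converges to the Marchenko–Pastur law. This law has lower edge $(\sqrt\alpha-\sqrt\phi)_+^2$ and no atom away from zero. For $\phi<\alpha$ the smallest eigenvalue converges to the edge. For $z>0$ below the edge, $N^{-1}\operatorname{tr}(X_F^TX_F-z)^{-1}$ converges to the smaller root of $\phi=\chi[\alpha/(1+\chi)-z]$.

Part (a) follows by a union bound from the Gaussian estimate $\mathbb P(\|X_F\|>\sqrt{P/N}+\sqrt{\nu(F)}+\theta)\le e^{-N\theta^2/2}$.

For Lipschitz $f$, the sum of $f/N$ over the singular values of $X_F$ is $O(1/N)$-Lipschitz in the standard normal entries. Deviations of fixed size thus have probability at most $e^{-cN^2}$, and the Marchenko–Pastur law holds for all $2^N$ sets at once. For $\phi>\bar\phi_*$ its lower edge is below $\eta\alpha$, which gives (b).

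The bound on outliers in (c) is the analogue of a lemma of Subag [14]. By interlacing, take $\#F=\lfloor(\bar\phi_*-\delta)N\rfloor$. Choose $c>0$ such that
$$\sqrt{\eta\alpha+c}<s_-:=\sqrt\alpha-\sqrt{\bar\phi_*-\delta}.$$
The root of the sum of squares of the $K$ smallest singular values equals $\min_U|X_FU|_2$, where $U$ has $K$ orthonormal columns. This function is 1-Lipschitz in $X$, and its median is at least $\sqrt K(s_--o(1))$. By Gaussian concentration, $K$ singular values lie below $\sqrt{\eta\alpha+c}$ with probability at most $e^{-c'KN}$, where $c'$ does not depend on $K$. For large $K$ this beats the number of sets. The formula for $\chi$ follows from the uniform spectral law. The smaller root lies to the left of the maximum of (2), which is at $\eta(1+\chi)^2=1$.

For (d), suppose that $A=\{|g(x)|\le\kappa\}$ and $F=\{1-|x|>\kappa\}$ satisfy $\nu(A)>\nu(F)+\delta$. Round $x$ to a vector $x'$ with entries $\pm1$ off $F$ and in $\kappa\mathbb Z$ on $F$. Then $\|g(x')_A\|\le C\kappa$. Looking at $A\setminus F$, we find $\|X^Tu(x')\|\ge\eta\alpha\sqrt\delta-C\kappa$, so $\|u(x')\|\ge c$ for small $\kappa$.

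For fixed $x'$, conditionally on $u(x')$, the rows of $X$ are independent Gaussian vectors with covariance at least $I/(2N)$. Hence $g(x')$ is Gaussian with covariance at least $\frac12\|u(x')\|^2I$. Given $A$, $F$ and $x'$, the event above thus has probability at most $C^N\kappa^{\#A}$. There are at most $C^N\kappa^{-\#F}$ choices of $x'$. The total probability is at most $(C\kappa^\delta)^N$, which vanishes for small $\kappa$. ∎

*Proof of Proposition 3.* We show that a regular map satisfying (4) would obey the ergodic equations of [4], on their stable branch. No such solution is compatible with (4) in the memory phase.

Suppose the statement fails. A real function of finitely many copies of the disorder that is Lipschitz in the regular sense on bounded sets concentrates around a constant, by Gaussian concentration. Apply this to $\operatorname{gap}(m)$ and to a Lipschitz version of the count in (4). After halving $\delta$ and $\kappa$, we may assume that for every $\epsilon>0$ some regular $m$ satisfies (4) w.h.p. along a subsequence of $N$. The constants below do not depend on $\epsilon$ or $\Lambda$.

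*Step 1: the response to the disorder is bounded.* We handle outlying eigenvalues by using many perturbed copies, an idea of Huang and Sellke [8]. For $\sigma\in[0,1]$ and $p=\sqrt{1-\sigma^2}$, let
$$(X^a,w^a)=p\,(X,w)+\sigma(\tilde X^a,\tilde w^a),\qquad a=1,\dots,2n,$$
where the tilded variables are independent copies of the disorder. Let $m^a$ and $g^a$ be the values of $m$ and $g(m)$ in copy $a$, and put $d(\sigma)^2=\mathbb E\|m^1-m^2\|^2$.

All distances between copies concentrate, so the vectors $v_j=m^{2j-1}-m^{2j}$ have Gram matrix $d^2I+o(1)$ as $N\to\infty$, uniformly in $\sigma$. The definition of the gap gives $\langle g^a-g^b,m^a-m^b\rangle\le2\epsilon$, while $g^a-g^b=M(m^a-m^b)+O(\sigma)$. Hence
$$Q(v_j)\le C\sigma d+2\epsilon+o(1).$$

Let $S=\{|g^1|\le\kappa\}\cup\bigcup_a\{|g^a-g^1|>\kappa/2\}$. Outside $S$, all the $g_i^a$ have the same sign and modulus above $\kappa/2$. The gap bound then gives $\|(v_j)_{S^c}\|\le C\sqrt\epsilon$. If $d+\sigma\le d_0$, with $d_0$ small in terms of $n$, we also have $\nu(S)\le\bar\phi_*-\delta/2$. By Lemma 2(c), $M_S\ge cI-C\Pi$ for a projection $\Pi$ of rank at most $K$. Since $\sum_j\|\Pi v_j\|^2\le Kd^2+o(1)$, we get
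$$\sum_jQ(v_j)\ge(cn-CK)d^2-Cn\sqrt\epsilon-o(1).$$

Fix $n$ with $cn-CK\ge1$. For large $N$, the condition $d+\sigma\le d_0$ now implies $d\le C(\sigma+\epsilon^{1/4})$. The function $d$ is continuous and $d(0)=0$, so for small $\epsilon$ this bound holds for all $\sigma\le\epsilon^{1/4}$.

From now on $\sigma=\epsilon^{1/4}$. The symbols $o(1)$ and $O(1)$ are meant in probability, as $N\to\infty$ and then $\epsilon\to0$. We keep one perturbed copy, denote it by a prime, and write $\dot f=(f'-f)/\sigma$. Let $\tilde{\mathbb E}$ average over the tilded variables, and abbreviate $u=u(m)$ and $g=g(m)$. The original and its copy have correlation $p\ge1-\sigma^2$, so they have the law of two copies at a smaller value of $\sigma$. Therefore $\tilde{\mathbb E}\|\dot m\|^2=O(1)$. With $\tilde u=\tilde Xm+\tilde w$, expansion gives
$$\dot u=X\dot m+\tilde u+o(1),\qquad\dot g=M\dot m+X^T\tilde u+\tilde X^Tu+o(1),\tag{17}$$
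where the errors are measured in $\tilde{\mathbb E}\|\cdot\|^2$.

*Step 2: the reaction terms.* Let $\operatorname{clip}$ be the projection onto $[-1,1]$, and put $x=m-g$ and $F=\{|x|<1\}$. The projection inequality gives
$$\|m-\operatorname{clip}x\|^2\le\langle g,m-\operatorname{clip}x\rangle\le\epsilon.\tag{18}$$
In particular $\|g_F\|^2\le\epsilon$, so $\nu(F)\le\bar\phi_*-\delta+o(1)$.

Outside a set of density $\epsilon/\theta^2$, the condition $|x_i|\le1+\theta$ implies $|g_i|\le2\theta$, and $1-|m_i|>2\theta$ implies $|x_i|<1-\theta$. By Lemma 2(d), the density of $\{\,||x|-1|\le\theta\}$ is thus asymptotically as small as we please when $\theta$ is small. Using concentration and passing to subsequences, we may assume that $\nu(F)$, $\|m\|^2$ and $\|u\|^2$ tend to constants $\bar\phi$, $q$ and $\rho$. Let $\chi$ be the smaller root of (2).

Call a random vector $r$ negligible if $N^{-1}\sum_j\tilde{\mathbb E}|r_j|^{4/3}=o(1)$. The function $\operatorname{clip}$ is affine between $x_i$ and $x_i'$, except on a set of mean density $o(1)$. By Hölder's inequality, (18) and $\sqrt\epsilon/\sigma\to0$, the vector $\dot m-\dot x_F$ is negligible. Equivalently, $\dot m_{F^c}$ and $\dot g_F$ are negligible.

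Let $\Pi$ project onto the eigenvectors of $M_F$ with eigenvalues below $c$. Let $R$ be the inverse of $M_F$ on the remaining eigenvectors, extended by zero. Solving (17) gives
$$\dot m=-R(X^T\tilde u+\tilde X^Tu)+\Pi\dot m+\sum Ar.\tag{19}$$
The last sum has a bounded number of terms. In each, $r$ is negligible and $A$ is a matrix of bounded norm depending only on $(X,w)$.

Write $A_j$ for the columns of $A$. The vector $\tilde XA_j$ is Gaussian with covariance $|A_j|_2^2I/N$. Testing against unit vectors and applying Hölder's inequality, we get for any random vector $r$
$$\|\tilde{\mathbb E}[\tilde XAr]\|\le\frac2N\sum_j|A_j|_2\big(\tilde{\mathbb E}|r_j|^{4/3}\big)^{3/4},$$
and likewise with $\tilde X^T$ in place of $\tilde X$. The right side is $o(1)$ if $r$ is negligible. By Cauchy–Schwarz it is also $o(1)$ if $r=\dot m$ and $A$ has rank at most $K$. Only the first term of (19) therefore contributes to $\tilde{\mathbb E}[\tilde X\dot m]$ and $\tilde{\mathbb E}[\tilde X^TX\dot m]$.

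For matrices $A$ of the appropriate shapes, $\tilde{\mathbb E}[\tilde XA\tilde X^T]$ and $\tilde{\mathbb E}[\tilde X^TA\tilde X]$ equal $N^{-1}(\operatorname{tr}A)I$, while $\tilde{\mathbb E}[\tilde XA\tilde X]=A^T/N$. Lemma 2(c) and (2) give $N^{-1}\operatorname{tr}R\to\chi$ and
$$N^{-1}\operatorname{tr}(I-XRX^T)\to\alpha-\bar\phi-\eta\alpha\chi=\frac\alpha{1+\chi}.$$
We conclude that
$$\tilde{\mathbb E}[\tilde X\dot m]=-\chi u+o(1),\qquad\tilde{\mathbb E}[\tilde X^T\dot u]=\frac{\alpha}{1+\chi}\,m+o(1).\tag{20}$$

*Step 3: the remaining fields are Gaussian.* For a standard normal vector $G$ and a smooth field $f$ with $f$ and $\nabla f$ square integrable, the second-order Stein identity reads $\mathbb E(G\cdot f-\operatorname{div}f)^2=\mathbb E|f|_2^2+\mathbb E\operatorname{tr}[(\nabla f)^2]$. Following Bellec and Zhang [15], we apply it to $f-\mathbb Ef$ and use the Poincaré inequality to get
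$$\mathbb E(G\cdot f-\operatorname{div}f-G\cdot\mathbb Ef)^2\le2\,\mathbb E|\nabla f|_2^2.\tag{21}$$

Put $\bar u=\tilde{\mathbb E}u'=u+o(1)$ and $\bar m=\tilde{\mathbb E}m'=m+o(1)$. Let $\mathbb E_i$ average over column $i$ of $X$, and $\mathbb E_\mu$ over row $\mu$ of $(X,w)$. Apply (21) to each column $G=\sqrt NX_{\cdot i}$ with $f=\bar u/\sqrt N$. Apply it also to each row $G=(\sqrt NX_\mu,w_\mu)$ with $f=(\bar m/\sqrt N,1)$.

By Gaussian integration by parts, the divergences are the components of $p\,\tilde{\mathbb E}[\tilde X^T\dot u]$ and $p\,\tilde{\mathbb E}[\tilde X\dot m]$, respectively. By Bessel's inequality, the right sides of (21) sum to at most $C/\sigma^2$ over all columns and rows, which is $o(N)$ at fixed $\sigma$. With (20) we obtain
$$g=z+\beta m+o(1),\qquad(1+\chi)u=z'+o(1),\tag{22}$$
where
$$\beta=\alpha[(1+\chi)^{-1}-\eta]>0,\qquad z_i=X_{\cdot i}\cdot\mathbb E_i\bar u,\qquad z'_\mu=X_\mu\cdot\mathbb E_\mu\bar m+w_\mu.$$

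Given the other columns or rows, $z_i$ and $z'_\mu$ are centred Gaussian variables with variances $\|\mathbb E_i\bar u\|^2$ and $1+\|\mathbb E_\mu\bar m\|^2$. By the Poincaré inequality, for uniformly chosen indices these variances tend to $\rho$ and $1+q$. Since $\|z'\|^2$ has a bounded second moment, the second relation in (22) gives $\rho=\alpha(1+q)/(1+\chi)^2$.

For a uniformly chosen agent, (18) and (22) force $m_i=\operatorname{clip}(-z_i/\beta)$ in the limit, with $i\in F$ exactly when $|z_i|<\beta$. Setting $\lambda=\beta/\sqrt\rho$, we recover the equations of [4]:
$$\bar\phi=\operatorname{erf}(\lambda/\sqrt2),\qquad q=1-\bar\phi+\lambda^{-2}\big[\bar\phi-\lambda\sqrt{2/\pi}\,e^{-\lambda^2/2}\big].$$
Together with (2) and Lemma 2(c), they give
$$\lambda\,\Phi(\lambda)=\lambda^2(1+q)-\bar\phi=\beta\,[1-\eta(1+\chi)^2]>0.$$
Hence $\lambda>\lambda_c$ and $\bar\phi>\alpha_c\ge\bar\phi_*$. This contradicts $\bar\phi\le\bar\phi_*-\delta$. ∎
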